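# Polynomial-time posterior sampling for rotationally invariant rectangular matrices with regular spectra, for most noise levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real rectangular matrix is drawn from a rotationally invariant prior and observed in Gaussian noise. The optimal denoiser and the free entropy of this problem are known at leading order in the dimension. We show that, for a broad class of priors, the whole posterior is computationally accessible. A simple algorithm samples it in total variation, and computes its partition function to a relative error, in polynomial time. The class consists of priors with rigid and regular singular values. It includes fixed regular spectra, and extensive-rank products of two Gaussian matrices whose smallest dimension stays a constant factor below the other two. The guarantee holds on average over data drawn from the model, and outside a set of noise levels of arbitrarily small measure, which may depend on the dimension. The degree of the polynomial depends on that measure, on the accuracy and on the model parameters. For fixed spectra we obtain a relative approximation of the real rectangular Harish-Chandra–Itzykson–Zuber integral at the arguments that arise in denoising. The reason is structural: at these noise levels, given the singular vectors of the observation, its $m$ singular values carry only $O(\log m)$ nats about the signal.

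## 1 Introduction

We study the inference of a real $m\times p$ matrix $S$ from an observation corrupted by white Gaussian noise. The statistician knows the noise level and the prior, and the prior is invariant under left and right rotations. The main example is a product $FX$ of two Gaussian matrices whose three dimensions are proportional. It is the simplest instance of extensive-rank matrix factorization [2, 3].

Troiani, Erba, Krzakala, Maillard and Zdeborová [1] found the optimal denoiser for this problem, its error, and the free entropy. Their formulas give the posterior mean up to a vanishing normalized error, and the partition function up to a factor $e^{o(m^2)}$.

Credible sets, model comparison and inference on the factors require the posterior itself. (The posterior means of $F$ and $X$ vanish by symmetry.) This distribution is in general not log-concave. Its normalization involves a real rectangular Harish-Chandra–Itzykson–Zuber (HCIZ) integral, for which no determinantal formula is available. The problem could therefore have a computationally hard phase that the mean square error does not detect.

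We rule this out for priors with rigid and regular singular values, for typical data and most noise levels. The algorithm simulates the model, rotates each simulation so that its singular vectors agree with those of the data, and reweights. Only the $m$ singular values are then left to match. An exact sum rule bounds the cost of matching them by their total variance, and we prove that this variance is logarithmic in $m$.

### 1.1 Definition of the model

Let $2\le m\le p$. We observe
$$Y=S+\sqrt\Delta\,Z ,$$
where $Z$ has i.i.d. standard Gaussian entries and is independent of $S$. The prior $P$ of $S$ has a finite second moment and is invariant under $S\mapsto USV^T$ for $U\in O(m)$, $V\in O(p)$. Our matrices are $(mp)^{1/4}$ times those of [1], so singular values are of order $\sqrt m$ and $\Delta$ has the same meaning. The partition function is
$$\mathcal Z_Y=\Delta^{-mp/2}\int P(dS)\,e^{-\|Y-S\|_F^2/2\Delta}.$$

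We write $\sigma(M)\in\mathbb R^m$ for the singular values of $M$ in decreasing order, $s=\sigma(S)$ and $y=\sigma(Y)$. The $m\times p$ matrix with diagonal $z$ is $D(z)$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$.

Fix a constant $A\ge1$ with $p\le Am$. A nonincreasing vector $\gamma\in[0,A\sqrt m]^m$ is *regular* if $\{1,\dots,m\}$ can be cut into at most $A$ consecutive blocks such that:

- each block has size $1$ or size at least $m/A$;
- in a block of size $k$, the $j$-th gap $\gamma_i-\gamma_{i+1}$ is at most $A\,k^{-1/6}\min(j,k-j)^{-1/3}$.

Thus, inside a block, the points are at least as dense as the quantiles of a semicircle law, up to a constant. Coinciding points are allowed, and so are large gaps between blocks.

The prior is *admissible* if the following two conditions hold.

**(P)** For every Lipschitz $C^1$ function $f$, $\ \operatorname{Var}f(s)\le A\,\mathbb E|\nabla f(s)|^2+Am^{-1}\sup|\nabla f|^2$.

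**(R)** There is a deterministic regular vector $\gamma$ with $\mathbb E|s-\gamma|^5\le A\,m^{1/7}$.

Section 3 verifies these conditions for fixed regular spectra and for the Gaussian factorized prior
$$S=FX/\sqrt r,\qquad F\in\mathbb R^{m\times r},\quad X\in\mathbb R^{r\times p},\qquad p/m\to R_1,\quad r/m\to R_2>0, \tag{1}$$
where $F$ and $X$ have i.i.d. standard Gaussian entries. For (1) we assume that $R_2<1$, or that $R_1>1$ and $R_2>1$.

### 1.2 Main results

Draw $(S,Y)$ from the model. Choose $Y=UD(y)V^T$ uniformly among the singular value decompositions (SVDs) of $Y$ with $U\in O(m)$, $V\in O(p)$. Put
$$T=U^TSV,\qquad d=(T_{11},\dots,T_{mm}).$$
We call the triple $(y,T,d)$ a *simulation*.

**Algorithm.** The inputs are the data $Y$ and an integer $L\ge2$.

1. Compute any SVD $Y=UD(y)V^T$.
2. Draw independent simulations $(y^\ell,T^\ell,d^\ell)$ for $\ell=0,1,\dots,L$.
3. For $1\le\ell\le L$, compute the weight
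$$w^\ell=\exp\big(\langle y-y^\ell,\ d^\ell-d^0\rangle/\Delta\big). \tag{2}$$
4. Choose $\ell$ with probability proportional to $w^\ell$, and return $UT^\ell V^T$.

Let $\widehat P(\cdot\mid Y)$ be the law of the output. The same weights estimate the partition function. Define
$$J(y)=\prod_{i<j}(y_i^2-y_j^2)\prod_i y_i^{p-m},\qquad G(d)=\int_{y_1>\dots>y_m>0}J(y)\,e^{-|y-d|^2/2\Delta}\,dy ,$$
and
$$\widehat{\mathcal Z}=\Delta^{-mp/2}\,\frac{G(0)}{G(d^0)}\,e^{-|y-d^0|^2/2\Delta}\ \frac1L\sum_{\ell=1}^L w^\ell . \tag{3}$$
The integral $G$ is $m$-dimensional and log-concave. It can be approximated in randomized polynomial time (Appendix C).

> **Result 1 (Sampling and partition function).** Let the prior be admissible, $\Delta_0>0$ and $\epsilon,\eta\in(0,1)$. There are a constant $C=C(A,\Delta_0)$ and a set $\mathcal B\subset[\Delta_0,\infty)$, depending on the prior and hence on $m$, with
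> $$\int_{\mathcal B}\frac{d\Delta}{\Delta}\le\eta ,$$
> such that the following holds. For every $\Delta\ge\Delta_0$ outside $\mathcal B$ and every $L\ge m^{C/(\epsilon^2\eta)}$,
> $$\mathbb E\,d_{\rm TV}\big(\widehat P(\cdot\mid Y),\,P(\cdot\mid Y)\big)\le\epsilon,\qquad \mathbb P\big(|\widehat{\mathcal Z}/\mathcal Z_Y-1|>\epsilon\big)\le\epsilon ,$$
> where $Y$ is drawn from the model.
>
> If only (P) and $\mathbb Es_1\le A\sqrt m$ are assumed, the same holds for $L\ge\exp\big(C\sqrt m/(\epsilon^2\eta)\big)$.

We count exact arithmetic operations. Each simulation costs one draw from the prior and one SVD. For an admissible prior that can be sampled in polynomial time, the total cost is therefore polynomial in $m$ at fixed $\epsilon$ and $\eta$. The last statement of Result 1 covers every fixed spectrum of size $O(\sqrt m)$, regular or not.

Result 1 follows from two statements about
$$\mathcal K(\Delta)=\frac1\Delta\sum_{i=1}^m\operatorname{Cov}(y_i,d_i),\qquad Q(\Delta)=\sum_{i=1}^m\operatorname{Var}(y_i).$$
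The first is non-asymptotic and does not use admissibility.

> **Result 2 (Error bound and sum rule).** For every rotationally invariant prior with a finite second moment and every $\Delta>0$, the mutual information satisfies $I(y;S\mid U,V)\le\mathcal K(\Delta)$. For every $L\ge2$,
> $$\max\Big\{\mathbb E\,d_{\rm TV}\big(\widehat P(\cdot\mid Y),P(\cdot\mid Y)\big),\ \mathbb E\big|\widehat{\mathcal Z}/\mathcal Z_Y-1\big|\Big\}\le\frac{8\mathcal K(\Delta)+6}{\log L}. \tag{4}$$
> Moreover, for $0<\Delta_0<\Delta_1$,
> $$\int_{\Delta_0}^{\Delta_1}\mathcal K(\Delta)\,\frac{d\Delta}{\Delta}=\frac{Q(\Delta_0)}{\Delta_0}-\frac{Q(\Delta_1)}{\Delta_1}. \tag{5}$$

Since $\mathcal K\ge0$, the ratio $Q(\Delta)/\Delta$ is nonincreasing. A variance bound at one noise level thus controls all larger ones, including those at which components of the spectrum merge.

> **Result 3 (Total variance of the singular values).** Let $\Delta>0$. For an admissible prior, $Q(\Delta)\le C\log m$. If only (P) and $\mathbb Es_1\le A\sqrt m$ hold, then $Q(\Delta)\le C\sqrt m$. In both cases $C=C(A,\Delta)$.

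We prove Result 2 and deduce Result 1 in Section 2. Result 3 is proved in Section 4.

### 1.3 Scope and comparisons

Result 1 gives finite-size counterparts of the main results of [1], for admissible priors and most noise levels. It provides the posterior law in addition to its mean, and it approximates $\mathcal Z_Y$ within a factor $1\pm\epsilon$. For a fixed spectrum $s$, with Haar probability measures $dU$ and $dV$,
$$\int e^{\operatorname{Tr}(Y^TUD(s)V^T)/\Delta}\,dU\,dV=\Delta^{mp/2}\,e^{(|s|^2+|y|^2)/2\Delta}\,\mathcal Z_Y .$$
So (3) also approximates the real rectangular HCIZ integral within a factor $1\pm\epsilon$, when its two arguments differ by Gaussian noise of the matching variance.

There are three limitations.

- The guarantee concerns data generated by the model, not worst-case data.
- The degree of the polynomial grows as $\epsilon$ and $\eta$ decrease. We make no claim of practical efficiency.
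- We do not know whether the exceptional set can be removed. However, (4) holds at every $\Delta$, and $\mathcal K(\Delta)$ is a sum of covariances that can be estimated from simulations. A given noise level can thus be tested before the algorithm is run.

### 1.4 Related works

Denoising at leading order is treated in [1, 3, 4], and recent work considers non-Gaussian noise [5, 6]. The limit of the rectangular HCIZ integral at exponential scale is due to Guionnet and Huang [7]. The numerical computation of extensive-rank HCIZ asymptotics is studied in [8]. These works concern normalized errors and normalized free entropies.

Leake, McSwiggen and Vishnoi [9] sample *unitary* HCIZ densities for arbitrary inputs. They use the fact that the induced density on Gelfand–Tsetlin patterns is log-linear, which fails over the reals. For real matrices, Ge, Lee, Lu and Risteski [10] treat rank one at every temperature (see also [11]). Moitra and Risteski [12] treat symmetric factorization when the inverse noise level is polynomially large. The regime of arbitrary rank and temperature is posed as an open problem in [10]. The samplers of [9, 10] handle worst-case data and have a better dependence on the accuracy than ours. Our result reaches real rectangular matrices of proportional rank at constant noise level, for typical data.

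Several of our ingredients have precedents. Transforming and reweighting simulations in order to condition on a statistic goes back to Trotter and Tukey [13]. The reference simulation $d^0$ cancels an unknown normalization, as in the auxiliary variable method of [14]. That relative entropy governs the sample size in importance sampling is due to Chatterjee and Diaconis [15], and our proof of (4) follows their truncation argument.

Logarithmic bounds on the total variance of eigenvalues are known for Wigner and white covariance matrices [16]. The use of the linearized Dyson flow to bound fluctuations appears in [17], and a comparison principle for gaps appears in [18]. To our knowledge, the application of the sum rule (5) to inference, and Results 1 and 3, are new.

## 2 Derivation of the sampler and its performance

### 2.1 The posterior in the basis of the observation

In SVD coordinates, Lebesgue measure on $m\times p$ matrices is a constant multiple of $J(y)\,dy\,dU\,dV$ [19]. Substitute $S=UTV^T$ and use the invariance of the prior. We find that $(U,V)$ is Haar distributed and independent of $(y,T)$, and that $(y,T)$ has law
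$$\pi(dy,dT)=\frac1{G(0)}\,P(dT)\,J(y)\,e^{-\|D(y)-T\|_F^2/2\Delta}\,dy . \tag{6}$$
The constant does not depend on the prior, and is identified by taking $S=0$. For any SVD of $Y$, the posterior of $S$ is the image of $\pi(dT\mid y)$ under $T\mapsto UTV^T$.

By (6), the marginal density of $y$ is $J(y)\Delta^{mp/2}\mathcal Z_Y/G(0)$. Its conditional density given $T$ is $J(y)e^{-|y-d|^2/2\Delta}/G(d)$. The density of $\pi$ with respect to the product of its marginals is therefore
$$\Lambda(y,T)=\Delta^{-mp/2}\,\frac{G(0)}{G(d)}\,\frac{e^{-|y-d|^2/2\Delta}}{\mathcal Z_Y}. \tag{7}$$
Up to factors depending on $y$ alone or on $T$ alone, this is $e^{\langle y,d\rangle/\Delta}$. Hence, for any two points $(y,T)$ and $(y',T^0)$,
$$\frac{\Lambda(y,T)\,\Lambda(y',T^0)}{\Lambda(y,T^0)\,\Lambda(y',T)}=\exp\big(\langle y-y',d-d^0\rangle/\Delta\big). \tag{8}$$

Let $I$ be the mean of $\log\Lambda$ under $\pi$. Let $I'$ be the mean of $-\log\Lambda$ under the product of the marginals. Both are relative entropies, so they are nonnegative and their integrands have integrable negative parts. Also $I=I(y;T)=I(y;S\mid U,V)$.

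Take logarithms in (8), and average over two independent pairs $(y,T)$ and $(y',T^0)$ of law $\pi$. The left side gives $2I+2I'$ and the right side gives $2\mathcal K$. Thus
$$I+I'=\mathcal K . \tag{9}$$
This proves the first assertion of Result 2.

### 2.2 The error of the algorithm

Condition on the data and on the reference simulation $T^0$, which are independent. Define
$$\rho(y',T)=\frac{\Lambda(y,T)\,\Lambda(y',T^0)}{\Lambda(y',T)},\qquad \rho^\ell=\rho(y^\ell,T^\ell),\qquad \bar\rho=\frac1L\sum_{\ell=1}^L\rho^\ell .$$
Then
$$\rho(y',T)\,\pi(dy',dT)=\pi(dT\mid y)\,\pi(dy'\mid T^0). \tag{10}$$
So the $\rho^\ell$ are conditionally i.i.d. with mean one. By (8), $\rho^\ell=\Lambda(y,T^0)\,w^\ell$. By (7) and (3), $\widehat{\mathcal Z}/\mathcal Z_Y=\bar\rho$.

For any measurable set $E$,
$$\left|\frac{\sum_\ell\rho^\ell\mathbf 1_E(T^\ell)}{\sum_\ell\rho^\ell}-\frac1L\sum_\ell\rho^\ell\mathbf 1_E(T^\ell)\right|\le|\bar\rho-1| .$$
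The first fraction is the probability that the algorithm selects a point of $E$, given the simulations. By (10), the second term has conditional mean $\pi(E\mid y)$. Both errors in (4) are therefore at most $\mathbb E|\bar\rho-1|$.

Let $\mathbb P_*$ be the law under which $(y,T)$ and $(y',T^0)$ are independent pairs of law $\pi$. By (10), its density with respect to the law of $(y,T^0,y^1,T^1)$ is $\rho$. By (9),
$$\mathbb E_*\log\rho=2I+I'\le2\mathcal K .$$
Since $x\log(1/x)\le1$, we also have $\mathbb E_*(\log\rho)_-\le1$. Markov's inequality then gives
$$\mathbb E\big[\rho^1\mathbf 1_{\rho^1>\sqrt L}\big]=\mathbb P_*(\rho>\sqrt L)\le\frac{2(2\mathcal K+1)}{\log L}.$$

Split each $\rho^\ell$ according to whether it exceeds $\sqrt L$. The lower part has conditional second moment at most $\sqrt L$. Hence
$$\mathbb E|\bar\rho-1|\le L^{-1/4}+\frac{4(2\mathcal K+1)}{\log L}\le\frac{8\mathcal K+6}{\log L}.$$
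This proves (4).

### 2.3 The sum rule and the proof of Result 1

Put $u=\Delta^{-1/2}$ and
$$q(u)=\sum_i\operatorname{Var}\sigma_i(uS+Z)=Q(\Delta)/\Delta .$$
The map $u\mapsto\sigma(uS+Z)$ is Lipschitz with constant $\|S\|_F$. At each fixed $u$, the singular values are almost surely simple and positive. First-order perturbation theory gives $\partial_u\sigma_i(uS+Z)=d_i$. By dominated convergence,
$$q'(u)=2u\sum_i\operatorname{Cov}(y_i,d_i)=2\mathcal K(\Delta)/u .$$
Since $d\Delta/\Delta=-2\,du/u$, integration gives (5). This completes the proof of Result 2.

To deduce Result 1, set
$$\mathcal B=\Big\{\Delta\ge\Delta_0:\ \mathcal K(\Delta)>\frac{Q(\Delta_0)}{\eta\,\Delta_0}\Big\}.$$
By (5) and Markov's inequality, $\int_{\mathcal B}d\Delta/\Delta\le\eta$. Outside $\mathcal B$, Result 3 gives $\mathcal K\le C\eta^{-1}\log m$ for admissible priors, and $\mathcal K\le C\eta^{-1}\sqrt m$ under the weaker assumptions. For the stated values of $L$, the right side of (4) is at most $\epsilon^2$. One more use of Markov's inequality gives the claim on $\widehat{\mathcal Z}$. ∎

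## 3 Specific priors

### 3.1 Fixed spectra

If $s$ is deterministic, (P) is trivial, and (R) holds whenever $s$ is regular.

For example, let $\mu$ be a finite mixture of atoms and of densities on non-overlapping compact intervals in $[0,\infty)$, with no atom inside an interval. Suppose that on each interval $[a,b]$ the density is within constant factors of $(x-a)^\alpha(b-x)^\beta$, with $-1<\alpha,\beta\le1/2$. Let $s_i/\sqrt m$ be the quantile of $\mu$ of order $1-(i-\frac12)/m$.

Use one block for each component. In a block of size $k$, the $j$-th gap from an edge with exponent $\alpha$, for $j\le k/2$, is $O\big(k^{-1/2}(j/k)^{-\alpha/(1+\alpha)}\big)$. Since $\alpha/(1+\alpha)\le1/3$, the vector $s$ is regular. A bounded number of outliers of size $O(\sqrt m)$ can be added as blocks of size one.

### 3.2 The Gaussian factorized prior

**Proposition.** *The prior (1) satisfies (P) and $\mathbb Es_1=O(\sqrt m)$ for all $R_1\ge1$ and $R_2>0$. If $R_2<1$, or if $R_1>1$ and $R_2>1$, it is admissible for large $m$, with $A$ independent of $m$.*

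*Proof.* We use Mirsky's inequality $|\sigma(M)-\sigma(M')|\le\|M-M'\|_F$. Together with the Gaussian Poincaré inequality for $(F,X)$, it gives
$$\operatorname{Var}f(s)\le\mathbb E\Big[\frac{\|F\|^2+\|X\|^2}{r}\,|\nabla f(s)|^2\Big].$$
The norms $\|F\|$ and $\|X\|$ have Gaussian tails beyond $C\sqrt m$. This gives (P) and the bound on $\mathbb Es_1$.

For (R), put $n=\min(m,r)$ and $n'=\max(m,r)$. Let $X_1\in\mathbb R^{n\times n'}$ and $X_2\in\mathbb R^{n\times p}$ be independent standard Gaussian matrices. By rotational invariance, the nonzero singular values of $S$ are distributed as those of $\operatorname{diag}(\sigma(X_1))X_2/\sqrt r$. Under our assumptions, $n/n'$ and $n/p$ have limits in $(0,1)$.

Let $\Sigma$ be the diagonal matrix of the $n$ quantiles of the Marchenko–Pastur law of ratio $n/n'$. Appendix B states the rigidity theorem of Knowles and Yin [21] and checks its hypotheses for the covariance matrices $I$ and $\Sigma$. It yields two estimates. For all $\epsilon,b>0$, with probability $1-O(m^{-b})$,
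$$\big\|\operatorname{diag}(\sigma(X_1))-\sqrt{n'}\,\Sigma^{1/2}\big\|_F\le m^\epsilon,\qquad \big|\sigma\big(\sqrt{n'/r}\,\Sigma^{1/2}X_2\big)-\gamma^+\big|\le m^\epsilon .$$
Here $\gamma^+/\sqrt m$ consists of the quantiles of a density that is uniformly comparable to a semicircle density on its support.

Append a block of $m-n$ zeros to $\gamma^+$. The resulting vector $\gamma$ is regular, as in Section 3.1. Mirsky's inequality and $\|X_2\|=O(\sqrt m)$ give $|s-\gamma|\le Cm^\epsilon$ with probability $1-O(m^{-b})$. All moments of $|s|$ grow polynomially in $m$. Hence $\mathbb E|s-\gamma|^5=O(m^{5\epsilon})$, which implies (R). ∎

The algorithm also samples the factors. In each simulation, record the pair $(U^TF,\,XV)$ in place of $T$, and rotate the selected pair back with the singular vectors of the data. The law of $(F,X)$ is invariant under these rotations. So Section 2 applies unchanged with $T$ standing for the pair, and Result 1 holds for the posterior of $(F,X)$.

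## 4 The total variance of the singular values

In this section $C$ denotes constants depending only on $A$ and $\Delta$. We bound $Q$ by a heat trace, and the heat trace by a sum of squared gaps. We then compare these gaps with those of the Gaussian orthogonal ensemble (GOE).

### 4.1 The flow of singular values

Let $W_t$ be an $m\times p$ matrix of independent standard Brownian motions. The singular values $y(t)$ of $S+W_t$ solve
$$dy=dB+\tfrac12\nabla\log J(y)\,dt,\qquad y(0)=s, \tag{11}$$
where $B$ is a standard Brownian motion in $\mathbb R^m$ [22]. When $p=m$, we give $y_m$ the sign of the determinant and work in the chamber $y_1>\dots>y_{m-1}>|y_m|$. A solution started in the open chamber never leaves it, because the matrices corresponding to its walls form a set of codimension at least two.

On the chamber, $J$ is a product of positive linear forms, so $\log J$ is concave. Its negative Hessian $H(y)=-\nabla^2\log J(y)$ satisfies
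$$\langle f,H(y)f\rangle\ge\sum_{i<j}\frac{(f_i-f_j)^2}{(y_i-y_j)^2}. \tag{12}$$

Let $y$ and $y'$ be two solutions driven by the same $B$, with gaps $g_i=y_i-y_{i+1}$ and $g'_i=y_i'-y_{i+1}'$. Each linear factor $\alpha$ of $J$ contributes $-\alpha(y-y')^2/(\alpha(y)\alpha(y'))$ to the derivative of $|y-y'|^2$. Therefore
$$\frac d{dt}|y-y'|^2\le-\mathcal E(t),\qquad \mathcal E=\sum_i\frac{(g_i-g'_i)^2}{g_ig'_i}. \tag{13}$$
In particular, the flow is a contraction. Solutions started on the boundary are defined as uniform limits of solutions started inside. They have the law of the matrix model and obey (13) for $t>0$.

Define
$$h(v,\tau)=\mathbb E\operatorname{Tr}e^{-\tau H(y(v))},\qquad \mathcal H=\int_0^\Delta\!\!\int_0^\Delta h(v,\tau)\,d\tau\,dv .$$

**Lemma 1.** *Under (P), $Q(\Delta)\le C(1+\mathcal H)$.*

*Proof.* Let $\Phi_{i,\tau}(M)=\mathbb E\,\sigma_i(M+W_\tau)$. This function is smooth, 1-Lipschitz and rotationally invariant. Its gradient at $D(z)$ is diagonal, by invariance under simultaneous sign changes of rows and columns. Put
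$$N_\tau(z)=\sum_i\big|\nabla_z\Phi_{i,\tau}(D(z))\big|^2 .$$
Apply Itô's isometry to the martingales $u\mapsto\Phi_{i,t-u}(S+W_u)$, and apply (P) to their initial values. This gives
$$Q(t)\le\int_0^t\mathbb E\,N_{t-u}(y(u))\,du+A\,\mathbb E\,N_t(s)+A . \tag{14}$$

For $z$ in the open chamber, the Jacobian $M_v=\partial y(v)/\partial z$ of the flow started at $z$ solves $\dot M_v=-\frac12H(y(v))M_v$ with $M_0=I$. The contraction property lets us differentiate under the expectation, so $N_\tau(z)\le\mathbb E_z\|M_\tau\|_F^2$.

Let $\lambda_1(v)\le\dots\le\lambda_m(v)$ be the eigenvalues of $H(y(v))$. Grönwall's inequality for the $k$-th exterior power of $M_v$ gives
$$\prod_{j\le k}\sigma_j(M_\tau)\le\prod_{j\le k}\exp\Big(-\frac12\int_0^\tau\lambda_j(v)\,dv\Big),\qquad 1\le k\le m .$$
Weak log-majorization implies the corresponding inequality for sums of squares. Combining this with Jensen's inequality,
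$$N_\tau(z)\le\mathbb E_z\sum_je^{-\int_0^\tau\lambda_j(v)\,dv}\le\frac1\tau\int_0^\tau\mathbb E_z\operatorname{Tr}e^{-\tau H(y(v))}\,dv .$$
The first and last expressions are continuous in $z$, so the bound extends to the boundary of the chamber.

By the Markov property, (14) becomes
$$Q(t)\le\int_0^t\frac{d\tau}{\tau}\int_{t-\tau}^th(v,\tau)\,dv+\frac At\int_0^th(v,t)\,dv+A .$$
Integrate over $t\in[\Delta/2,\Delta]$. For fixed $(v,\tau)$, the times $t$ with $t-\tau\le v\le t$ form an interval of length $\tau$. So the first term contributes at most $\mathcal H$. The second contributes at most $2A\mathcal H/\Delta$. Finally, (5) gives $Q(t)\ge Q(\Delta)/2$ on this interval, and the lemma follows. ∎

### 4.2 From the heat trace to the gaps

Fix the blocks of the regular vector in (R). Let $\Gamma(y)$ be the sum of $(y_i-y_{i+1})^2$ over all $i$ such that $i$ and $i+1$ lie in the same block.

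**Lemma 2.** *For every $y$ in the open chamber,*
$$\int_0^\Delta\operatorname{Tr}e^{-\tau H(y)}\,d\tau\le\min\big\{A\Delta+\lceil\log_2m\rceil\,\Gamma(y),\ \ (\Delta+1)(y_1+2)\big\}.$$

*Proof.* For a set $I$ of indices, let $\mathcal L_I$ be the Laplacian whose quadratic form is the sum in (12) restricted to $i,j\in I$. For any partition of the indices, $H\succeq\bigoplus_I\mathcal L_I$. Each $\mathcal L_I$ has a one-dimensional kernel. Writing $\mathcal L_I^+$ for its pseudo-inverse, we get
$$\int_0^\Delta\operatorname{Tr}e^{-\tau H}\,d\tau\le\sum_I\big(\Delta+\operatorname{Tr}\mathcal L_I^+\big). \tag{15}$$

For the second bound, group the $y_i$ by their integer parts. There are at most $y_1+2$ groups. In each of them, $\mathcal L_I\succeq|I|$ on vectors of sum zero, so $\operatorname{Tr}\mathcal L_I^+\le1$.

For the first bound, use the blocks. Bisect a block $I$ repeatedly into intervals of nearly equal size. To each interval $I'$ of size at least two, attach a unit vector $\psi$ that is supported on $I'$, is constant on its two halves, and has sum zero. These Haar vectors form an orthonormal basis of the vectors of sum zero on $I$.

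Let $\ell=\max_{I'}y-\min_{I'}y$, and let $\bar f$ be the mean of a vector $f$ on $I'$. Then
$$\langle f,\mathcal L_If\rangle\ge\frac{|I'|}{\ell^2}\sum_{i\in I'}(f_i-\bar f)^2\ge\frac{|I'|}{\ell^2}\langle f,\psi\rangle^2 .$$
By duality and the Cauchy–Schwarz inequality,
$$\langle\psi,\mathcal L_I^+\psi\rangle\le\frac{\ell^2}{|I'|}\le\sum_{i,\,i+1\in I'}(y_i-y_{i+1})^2 .$$
Intervals of the same generation are disjoint, and there are at most $\lceil\log_2m\rceil$ generations. Summing over $\psi$ and using (15) proves the first bound. ∎

Since $\mathbb Ey_1(v)\le\mathbb Es_1+2\sqrt{vp}$, Lemmas 1 and 2 already prove the second assertion of Result 3. For the first assertion, it remains to show that
$$\int_0^\Delta\mathbb E\,\Gamma(y(v))\,dv\le C . \tag{16}$$

### 4.3 Comparison with the Gaussian orthogonal ensemble

Dyson Brownian motion on a set $I$ of consecutive indices is
$$dx_i=dB_i+\frac12\sum_{j\in I\setminus\{i\}}\frac{dt}{x_i-x_j},\qquad i\in I. \tag{17}$$
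Let $\mathrm{GOE}_k$ be the law on decreasing $k$-tuples with density proportional to $\prod_{i<j}(x_i-x_j)\,e^{-|x|^2/2}$. If (17) starts from $a\ge0$ times an independent $\mathrm{GOE}_k$ sample, then $x(t)/\sqrt{a^2+t}$ has law $\mathrm{GOE}_k$ [19].

**Lemma 3.** *Let $y$ solve (11), or Dyson's equation on a set of indices containing $I$. Let $x$ solve (17) with the same Brownian motions. If $y_i-y_{i+1}\le x_i-x_{i+1}$ for all $i,i+1\in I$ at time zero, then this holds at all times.*

*Proof.* By shifting both initial conditions and using contraction, we may start in the open chambers. As a function of the gaps, the drift of the $i$-th gap in (17) is
$$b_i=\frac1{x_i-x_{i+1}}-\frac12\sum_{j\in I\setminus\{i,i+1\}}\frac{x_i-x_{i+1}}{(x_i-x_j)(x_{i+1}-x_j)} .$$
It is nondecreasing in every gap other than the $i$-th.

The drift of $y_i-y_{i+1}$ is the same function of the gaps of $y$, plus further terms. These come from indices outside $I$, and from the factors $y_i+y_j$ and $y_i^{p-m}$ of $J$. They have the forms
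$$\tfrac12\Big(\frac1{y_i\pm y_j}-\frac1{y_{i+1}\pm y_j}\Big),\qquad\frac{p-m}2\Big(\frac1{y_i}-\frac1{y_{i+1}}\Big),$$
with $j\ne i,i+1$, and they are all nonpositive.

Let $u$ be the vector of gaps of $y$ minus the vector of gaps of $x$. The noise cancels in $u$. By the mean value theorem, $\dot u\le\mathsf A(t)u$ coordinatewise, where $\mathsf A(t)$ is continuous and has nonnegative off-diagonal entries. Such a system preserves the inequality $u\le0$. ∎

Let $\omega_1>\dots>\omega_k$ be the quantiles of orders $1-(j-\frac12)/k$ of the semicircle law on $[-\sqrt{2k},\sqrt{2k}]$. Their $j$-th gap is within constant factors of $k^{-1/6}\min(j,k-j)^{-1/3}$.

**Lemma 4.** *If $x$ has law $\mathrm{GOE}_k$, then, with an absolute constant $C$,*
$$\mathbb E|x-\omega|^5\le Ck^{1/7},\qquad \mathbb E\max_j(x_j-x_{j+1})\le Ck^{-1/7},\qquad \mathbb E\sum_j(x_j-x_{j+1})^2\le C .$$

The proof is in Appendix A.

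*Proof of (16).* Consider a block $I$ of size $k$. By regularity, there is a nondecreasing $C$-Lipschitz function $\phi_I$ that maps $\omega$ to the restriction of $\gamma$ to $I$. We take it constant on each side of $[\omega_k,\omega_1]$.

Draw a $\mathrm{GOE}_k$ sample $x^I$ for each block, independently of each other and of $(s,B)$. Define $\gamma'$ on $I$ as $\phi_I(x^I)$. Then $\gamma'$ is nonnegative and nonincreasing. By (R) and Lemma 4, the distance $\delta=|s-\gamma'|$ satisfies
$$\mathbb E\,\delta^5\le Cm^{1/7}. \tag{18}$$

Let $y'$ solve (11) from $\gamma'$, with the same $B$ as $y$. Let $g^*(v)$ be the largest gap of $y'(v)$ inside a block. On each block, apply Lemma 3 to $y'$ and to the Dyson motion started from $Cx^I$. Blocks that contain a gap have size at least $m/A$. So Lemma 4 gives, for $v\le\Delta$,
$$\mathbb E\,\Gamma(y'(v))\le C,\qquad\mathbb E\,g^*(v)\le Cm^{-1/7}. \tag{19}$$

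We now transfer the first bound from $y'$ to $y$. By (13), $|y(v)-y'(v)|\le\delta$ for all $v$, and $\int_0^\Delta\mathcal E(v)\,dv\le\delta^2$. Call a gap inside a block *large* if $g_i>2g_i'$, and let $N^2$ be the sum of $g_i^2$ over the large gaps. Then
$$\Gamma(y)\le4\,\Gamma(y')+N^2 .$$
A large gap satisfies $g_i<2(g_i-g_i')$. This has two consequences.

First, its contribution to $\mathcal E$ is at least $g_i/(4g_i')$. Hence
$$N\le\sum_{\text{large}}g_i\le4g^*\mathcal E .$$
Second,
$$N^2\le4\sum_i(g_i-g_i')^2\le16\,\delta^2 .$$
Writing $N^2=N^{1/2}N^{3/2}$, we obtain $N^2\le16\,(g^*\mathcal E)^{1/2}\delta^{3/2}$.

Apply the Cauchy–Schwarz inequality, first in time and then in the expectation. By (18) and (19),
$$\mathbb E\int_0^\Delta N^2\,dv\le16\,\mathbb E\Big[\delta^{5/2}\Big(\int_0^\Delta g^*\,dv\Big)^{1/2}\Big]\le16\,(\mathbb E\,\delta^5)^{1/2}\Big(\int_0^\Delta\mathbb E\,g^*\,dv\Big)^{1/2}\le C .$$
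This proves (16).

Lemma 2 now gives $\mathcal H\le C\log m$, and Lemma 1 gives $Q(\Delta)\le C\log m$. This completes the proof of Result 3. ∎

## Appendix A. Gaps of the Gaussian orthogonal ensemble

We prove Lemma 4. The rigidity theorem of Erdős, Yau and Yin [20, Theorem 2.2] implies that, for all $\epsilon>0$ and $q\ge1$,
$$\big(\mathbb E|x_j-\omega_j|^q\big)^{1/q}\le C_{\epsilon,q}\,k^{\epsilon-1/6}\min(j,k+1-j)^{-1/3}.$$
Taking $q=5$ and using Minkowski's inequality gives the first bound. Taking $q=4$ and summing over $j$ gives
$$\mathbb E\max_j|x_j-\omega_j|\le Ck^{-1/7}, \tag{20}$$
which implies the second.

The third bound allows no loss of $k^\epsilon$, so it needs a further argument. For $a,b\ge1$, let $\bar g(a,b)$ be the mean of $x_a-x_{a+1}$ under $\mathrm{GOE}_{a+b}$. Lemma 3, with both processes started at zero, shows that $\bar g$ is nonincreasing in each argument.

Suppose $a\le b$ and $a+b=k$. For $1\le j\le a$ we have $\bar g(a,b)\le\bar g(j,b+1-j)$. Sum over $j$ and use (20):
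$$a\,\bar g(a,b)\le\mathbb E_{\mathrm{GOE}_{b+1}}(x_1-x_{a+1})\le Ck^{-1/6}a^{2/3}+C .$$
Thus $\bar g(a,b)\le Ck^{-1/6}a^{-1/3}+C/a$. By the symmetry $\bar g(a,b)=\bar g(b,a)$, it follows that $\sum_a\bar g(a,k-a)^2\le C$.

The law $\mathrm{GOE}_k$ is log-concave. By Prékopa's theorem, each gap $g$ has a log-concave density on $[0,\infty)$. Every such variable satisfies $\mathbb Eg^2\le2(\mathbb Eg)^2$. This proves the third bound. ∎

## Appendix B. Rigidity for the Gaussian factorized prior

Let $\Sigma$ be a deterministic positive definite $n\times n$ matrix, with spectral measure $\nu$ supported in a fixed compact subset of $(0,\infty)$. Let $X_2$ be an $n\times p$ standard Gaussian matrix, with $\varphi=n/p$ converging to a point of $(0,1)$. Put
$$\psi(w)=w+\varphi\int\frac{xw}{w-x}\,\nu(dx),\qquad\Theta(w)=\varphi\int\frac{x^2}{|w-x|^2}\,\nu(dx).$$
On the real axis, $\psi'=1-\Theta$.

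We use the following special case of [21, Definition 2.7 and Theorem 3.12], written in the variable $w$ that is minus the reciprocal of theirs. Suppose that, uniformly in $n$:

1. $\psi$ has exactly two real critical points $w_-<w_+$, and they stay away from the support of $\nu$;
2. the edges $E_\pm=\psi(w_\pm)$ stay away from zero and from each other;
3. the deformed Marchenko–Pastur density associated with $(\nu,\varphi)$ is bounded below at any fixed distance inside $(E_-,E_+)$.

Then, for all $\epsilon,b>0$, with probability $1-O(n^{-b})$, every eigenvalue $\lambda_j$ of $\Sigma^{1/2}X_2X_2^T\Sigma^{1/2}/p$ is within $n^{\epsilon-2/3}\min(j,n+1-j)^{-1/3}$ of the corresponding quantile of that density.

Take square roots, multiply by a factor of order $\sqrt n$, and sum the squared errors. This gives a total Euclidean error $O(n^\epsilon)$, which is the form used in Section 3.2.

For $\Sigma=I$, the hypotheses hold with $w_\pm=1\pm\sqrt\varphi$. Now let $\Sigma$ consist of the Marchenko–Pastur quantiles of Section 3.2. Then $\nu$ and its extreme points converge to a Marchenko–Pastur law and the endpoints of its support $[a,a']$, where $a>0$.

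The limiting density vanishes like a square root at the endpoints. So the limiting integral defining $\Theta$ is infinite at every point of $[a,a']$. By Fatou's lemma and compactness, $\Theta\ge2$ on a fixed complex neighborhood of $[a,a']$ for large $n$. Outside this neighborhood, $\psi$ is analytic with uniformly bounded derivatives.

On the real axis, $\Theta\le\varphi<1$ for $w\le0$. It increases from $\varphi$ between zero and the support, and it decreases to zero beyond the support. Hence there are exactly two critical points. They converge to points of $(0,a)$ and $(a',\infty)$, and $\psi''(w_\pm)$ stays away from zero. This gives hypothesis 1. Also $E_-=\int_0^{w_-}(1-\Theta(w))\,dw$ stays away from zero.

The density has the following standard parametrization [23]. For $u\in(w_-,w_+)$, let $v>0$ solve $\Theta(u+iv)=1$, and put $w=u+iv$. Then $E=\psi(w)$ increases from $E_-$ to $E_+$ with $u$, and the density at $E$ is $v/(\pi\varphi|w|^2)$.

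This curve avoids the neighborhood above. Hence $v$ is bounded below when $u$ stays away from $w_\pm$. Near $w_\pm$, Taylor expansion gives
$$v^2\asymp|u-w_\pm|,\qquad|E-E_\pm|\asymp|w-w_\pm|^2\asymp v^2 ,$$
with uniform constants. So $E_+-E_-$ is bounded below, and the density is uniformly comparable to $\sqrt{(E-E_-)(E_+-E)}$. This gives hypotheses 2 and 3. Since $E_-$ stays away from zero, the density of $\sqrt E$ is also comparable to a semicircle density, as claimed in Section 3.2.

## Appendix C. Computing the integral $G$

The sampler does not use $G$. The estimator (3) uses it at two points only.

By scaling, take $\Delta=1$. The integrand of $G(d)$ is 1-strongly log-concave on a convex cone. Its mass therefore lies within distance $O(\sqrt m)$ of its maximizer $z$.

Differentiating its logarithm at $z$ in the direction $z$ gives $|z|^2-\langle d,z\rangle=\deg J\le mp$. Hence $|z|\le|d|+\sqrt{mp}$. Differentiating in the feasible direction $e=(m,m-1,\dots,1)$ gives
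$$\sum_\alpha\frac{\alpha(e)}{\alpha(z)}\le\langle z-d,e\rangle ,$$
where $\alpha$ runs over the linear factors of $J$, with multiplicity. All terms on the left are positive. So each $\alpha(z)$ is at least inverse polynomial in $m$ and $1+|d|$.

It follows that the set where the integrand exceeds half its maximum contains a ball of inverse polynomial radius. The maximizer is found by convex optimization. Under these rounding conditions, the algorithm of Lovász and Vempala [24] computes $G(d)$ within a factor $1\pm\epsilon$, with probability at least $1-\epsilon$, in time polynomial in $m$, $1+|d|$ and $1/\epsilon$.

In our application $|d^0|\le\|T^0\|_F$, which has mean $O(m)$. So the cost is polynomial with high probability, and using these approximations in (3) changes $\epsilon$ in Result 1 only by a constant factor.
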